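# Short proofs and corrections for consistency and cross-validation in semiparametric kernel estimation of count data

Claude

*Autonomous unpublished manuscript*

This note concerns the discrete associated kernel estimator of a probability mass function with a Poisson start. Senga Kiessé and Cuny stated two theorems about it, one on pointwise mean square consistency and one on the mean and variance of the cross-validation criterion. We show that neither holds as printed, and we give short proofs of corrected statements. For a fixed start, we obtain a necessary and sufficient condition for consistency, which every finitely supported associated kernel satisfies. For an estimated start, we prove consistency for finitely supported kernels under a moment condition. For a fixed start and under a uniform fourth moment condition, the mean and variance of the cross-validation criterion are read off from a single identity.

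**Keywords:** cross-validation; discrete associated kernel; mean squared error; parametric start; U-statistic

## 1. Introduction

A Poisson model which fits count data imperfectly can be corrected by a nonparametric factor. This idea of a parametric start is due to Hjort and Glad [1], and Kokonendji et al. [2] adapted it to counts. Let $X,X_1,\dots,X_n$, with $n\ge2$, be independent observations from a probability mass function (p.m.f.) $f>0$ on $\mathbb N$. Write $p(x;\Theta)=e^{-\Theta}\Theta^x/x!$, fix $\Theta_0>0$, and put
$$p_0=p(\cdot\,;\Theta_0),\qquad \omega=f/p_0,$$
with $\omega=0$ on the negative integers. The semiparametric estimator of $f$ is
$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i)\frac{p(x;\Theta)}{p(X_i;\Theta)},\qquad x\in\mathbb N. \tag{1}$$
The start is called *fixed* if $\Theta=\Theta_0$, and *estimated* if $\Theta$ is the sample mean $\hat\Theta$ (with $0^0=1$). The bandwidth $h=h(n)>0$ tends to $0$. The kernel $K_{x,h}$ is the p.m.f. of a random variable $\mathcal K_{x,h}$ with values in a set $\mathcal S_x\subseteq\mathbb Z$ not depending on $h$. We assume throughout that, for each $x\in\mathbb N$,
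$$\mathrm H_1:\ \lim_{h\to0}\mathbb E(\mathcal K_{x,h})=x,\qquad \mathrm H_2:\ \lim_{h\to0}\operatorname{Var}(\mathcal K_{x,h})=0 .$$

Senga Kiessé and Cuny [3] state two theorems under $\mathrm H_1$–$\mathrm H_2$. Their Theorem 2.1 asserts pointwise mean square consistency, and their Theorem 2.3 expands the mean and variance of the cross-validation criterion. Both proofs are written for the fixed start. The first splits the bias over a neighbourhood of $x$ and its complement. The second uses a discrete Taylor formula and expands three moments separately.

Neither theorem can be proved exactly as printed, because both fail for a Poisson sample and kernels listed in [3] (Proposition 3.2). We therefore prove corrected versions. For the fixed start, Theorem 2.1 below covers every case in which the consistency claim is true. It also treats the estimated start, for finitely supported kernels and under a moment condition. Theorem 2.2 gives the cross-validation expansions for the fixed start, with remainders of the same orders in $n$ as in [3]. Its extra hypothesis is the uniform version of a condition without which the variance is not finite.

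The proofs compare $\hat f_n$ with the frequency estimator, and they use no smoothness of $\omega$. Consistency reduces to the second moment of one non-negative term. The cross-validation criterion, diagonal terms included, is exactly a U-statistic, and completing a square in it displays both its mean and its variance.

The tools are classical. Consistency without a start is treated in [4,5]. The concentration of the kernel at its target is used in [3] and emphasized in [6], where the estimator is viewed as a perturbation of the frequency estimator; see also [7]. The unbiasedness of least squares cross-validation goes back to Rudemo [8] and Bowman [9], and the variance of a U-statistic to Hoeffding [10]. The leading term of our variance is that of Simpson's index [11], and it is the discrete analogue of the one found by Scott and Terrell [12]. Arlot and Lerasle [13] compute variances of cross-validation criteria in least squares density estimation, and Senga Kiessé [14] considers discrete kernels without a start. We know of no proof of the two semiparametric statements other than that of [3].

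Section 2 states the two theorems. Section 3 applies them to triangular kernels and presents the counterexamples. Section 4 concludes, and the proofs are gathered in the appendix.

## 2. Semiparametric kernel estimator

### 2.1. Discrete associated kernels

Only one consequence of $\mathrm H_1$–$\mathrm H_2$ is needed. Let $\varepsilon_x=\Pr(\mathcal K_{x,h}\ne x)$. Since distinct integers differ by at least one,
$$|K_{x,h}(y)-\mathbf 1_{y=x}|\le\varepsilon_x\le\mathbb E(\mathcal K_{x,h}-x)^2\longrightarrow0\qquad\text{for all }y. \tag{2}$$

### 2.2. Pointwise squared error

We say that $\hat f_n$ is *consistent at* $x$ if $\mathbb E\{\hat f_n(x)-f(x)\}^2\to0$ as $n\to\infty$.

**Theorem 2.1.** *Assume $\mathrm H_1$–$\mathrm H_2$ and let $x\in\mathbb N$.*

*(i) With the fixed start, $\hat f_n$ is consistent at $x$ if and only if both*
$$T_{1,n}=\sum_{y\in\mathbb N\setminus\{x\}}K_{x,h}(y)\,\omega(y)\qquad\text{and}\qquad T_{2,n}=\frac1n\sum_{y\in\mathbb N\setminus\{x\}}K^2_{x,h}(y)\frac{\omega(y)}{p_0(y)}$$
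*tend to $0$. In particular, it is consistent for every $f$ when $\mathcal S_x$ is finite.*

*(ii) With the estimated start, $\hat f_n$ is consistent at $x$ if $\mathcal S_x$ is finite and $\mathbb E(X^{2s})<\infty$, where $s=x-\min(\mathcal S_x\cap\mathbb N)$.*

**Remark 2.1.**

(i) The proof in [3] assumes that $\omega$ is bounded. In that case $T_{1,n}\le\varepsilon_x\sup\omega\to0$ and $X$ has all moments. That proof also passes to the limit term by term in $T_{2,n}$, which can fail when $\mathcal S_x$ is infinite.

(ii) The moment condition in Theorem 2.1(ii) is necessary whenever $K_{x,h}(x-s)>0$. Indeed, on the event $\{X_1=x-s\}$ one has $\hat f_n(x)\ge cX_2^s$ for some non-random $c>0$.

### 2.3. Cross-validation function

Here the start is fixed. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $\ell^2(\mathbb N)$. For $y\in\mathbb N$, define two vectors by
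$$u_y(x)=K_{x,h}(y)\frac{p_0(x)}{p_0(y)},\qquad d_y(x)=u_y(x)-\mathbf 1_{x=y}.$$
Thus $u_y$ is the contribution of an observation $y$ to $\hat f_n=n^{-1}\sum_iu_{X_i}$, and $d_y$ is its departure from the Dirac mass at $y$. The criterion of [3, Equation (10)] is
$$\mathrm{CV}(h)=\|\hat f_n\|^2-\frac2{n(n-1)}\sum_{i\ne j}u_{X_j}(X_i). \tag{3}$$
As in the proof given there, the leave-one-out value of the non-random parameter $\Theta_0$ is $\Theta_0$ itself. We write $\mathrm{MISE}=\mathbb E\|\hat f_n-f\|^2$ and
$$b=\mathbb E(d_X)=\mathbb E(\hat f_n)-f,\qquad \delta^2=\mathbb E\|d_X\|^2,\qquad g(y)=f(y)-\langle d_y,b\rangle .$$
The bias is explicitly $b(x)=p_0(x)\{\mathbb E\,\omega(\mathcal K_{x,h})-\omega(x)\}$. The additional hypothesis is
$$\mathrm H_3:\quad M=\sup_n\mathbb E\|u_X\|^4<\infty .$$

**Theorem 2.2.** *With the fixed start and under $\mathrm H_1$–$\mathrm H_3$, one has $\delta\to0$ and*
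$$\mathbb E\{\mathrm{CV}(h)\}=\mathrm{MISE}-\sum_{x\in\mathbb N}f^2(x)=\sum_{x\in\mathbb N}b^2(x)-\sum_{x\in\mathbb N}f^2(x)+O\Big(\frac1n\Big), \tag{4}$$
$$\operatorname{Var}\{\mathrm{CV}(h)\}=\frac4n\operatorname{Var}\{g(X)\}+O\Big(\frac1{n^2}\Big). \tag{5}$$
*Moreover,*
$$\operatorname{Var}\{g(X)\}=\sigma^2+O(\delta^2),\qquad\text{where }\ \sigma^2=\sum_{x\in\mathbb N}f^3(x)-\Big\{\sum_{x\in\mathbb N}f^2(x)\Big\}^2. \tag{6}$$
*The implied constants depend only on $M$.*

**Remark 2.2.**

(i) If $\mathbb E\|u_X\|^4=\infty$, then $\mathrm{CV}(h)$ has no finite second moment. Indeed, on the event $\{X_2=\dots=X_n=0\}$ it is at least $n^{-2}\|u_{X_1}\|^2-2\|u_{X_1}\|-2\|u_0\|$. So $\mathrm H_3$ only asks that a necessary condition hold uniformly in $n$.

(ii) Since $\|b\|\le\delta$, the theorem also gives global consistency, $\mathrm{MISE}\to0$, under the same hypotheses.

## 3. Applications

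### 3.1. Discrete symmetric triangular kernels

For an integer $a\ge1$, the triangular kernel of [15] is
$$K_{a;x,h}(y)=\frac{(a+1)^h-|y-x|^h}{(2a+1)(a+1)^h-2\sum_{k=1}^ak^h},\qquad |y-x|\le a .$$
It satisfies $\mathrm H_1$–$\mathrm H_2$. By Theorem 2.1, $\hat f_n$ is consistent at every point with the fixed start, and also with the estimated start if $\mathbb E(X^{2a})<\infty$. Put
$$\beta(x)=p_0(x)\sum_{k=1}^a\log\Big(\frac{a+1}k\Big)\{\omega(x+k)-2\omega(x)+\omega(x-k)\}.$$

**Proposition 3.1.** *For the triangular kernel with the fixed start, if $\mathbb E(X^{4a})<\infty$, then $\mathrm H_3$ holds, $\beta\in\ell^2(\mathbb N)$, and*
$$\mathbb E\{\mathrm{CV}(h)\}=h^2\|\beta\|^2-\|f\|^2+O\Big(h^3+\frac1n\Big),\qquad \operatorname{Var}\{\mathrm{CV}(h)\}=\frac{4\sigma^2}n+O\Big(\frac{h^2}n+\frac1{n^2}\Big).$$

The mean formula of [3, Theorem 2.3], after its terms of order $1/n$ are absorbed, reads
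$$\mathbb E\{\mathrm{CV}(h)\}=h^2\|V(a)\,p_0\,\omega^{(2)}\|^2-\|f\|^2+o(h^2)+O(1/n). \tag{7}$$
Here $V(a)=\sum_{k=1}^ak^2\log\{(a+1)/k\}$, and $\omega^{(2)}$ is a second difference which vanishes when $\omega$ is constant on $\mathbb N$. The norm in (7) is assumed finite in [3].

Under the hypotheses of Proposition 3.1, formula (7) therefore holds for all bandwidths once $V(a)p_0\omega^{(2)}$ is replaced by $\beta$. It holds as printed when $h=O(n^{-1/2})$, which includes the bandwidths of order $1/n$ proposed in [3].

### 3.2. Poisson data

The variance formula of [3, Theorem 2.3], with its inner summation index renamed, is
$$\operatorname{Var}\{\mathrm{CV}(h)\}=\frac1n\sum_{x\in\mathbb N}\Big\{\sum_{z\in\mathbb N}p_0^2(z)K_{z,h}^2(z)-2K_{x,h}(x)\Big\}^2\omega^3(x)-\frac{\|f\|^4}n+O\Big(\frac1{n^2}\Big). \tag{8}$$
The printed statements already fail when the start is exactly right.

**Proposition 3.2.** *Let $\Theta_0=1$, $f=p_0$ and $h=n^{-1/4}$.*

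*(i) The Wang–van Ryzin kernel [16], given by $K_{x,h}(x)=1-h$ and $K_{x,h}(y)=\frac12(1-h)h^{|y-x|}$ for $y\in\mathbb Z\setminus\{x\}$, satisfies $\mathrm H_1$–$\mathrm H_2$. Yet $\mathbb E\{\hat f_n(0)-f(0)\}^2\to\infty$, with either start.*

*(ii) For the triangular kernel with $a=1$ and the fixed start, both (7) and (8) are false.*

## 4. Concluding remarks

Hypotheses $\mathrm H_1$–$\mathrm H_2$ make the kernel concentrate at its target, but they do not control the factor $1/p_0(y)$, which grows like a factorial. Once this factor is controlled, consistency follows from inequality (2), and the moments of the cross-validation criterion follow from identity (9) below.

Two questions are not settled here, and the proofs of [3] do not address them either. One is to characterize consistency for the estimated start when the kernel has infinite support. The other is to expand the criterion when $\Theta$ is re-estimated from each leave-one-out sample.

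## Appendix

**Proof of Theorem 2.1.** Let $F_n$ be the proportion of observations equal to $x$. Then
$$\hat f_n(x)=K_{x,h}(x)F_n+R_n,$$
where $R_n\ge0$ collects the terms of (1) with $X_i\ne x$. By (2) and the bound $\mathbb E\{F_n-f(x)\}^2\le1/n$, the first term tends to $f(x)$ in mean square. Consistency is thus equivalent to $\mathbb E(R_n^2)\to0$.

(i) With the fixed start, $R_n$ is an average of independent, identically distributed, non-negative variables. Hence, in $[0,\infty]$,
$$\mathbb E(R_n^2)=p_0^2(x)\{T_{2,n}+(1-1/n)\,T_{1,n}^2\},$$
which gives the equivalence. If $\mathcal S_x$ is finite, both sums tend to $0$ by (2).

(ii) Put $t=\max\mathcal S_x-x$. The ratio in (1) equals $\hat\Theta^{\,x-X_i}X_i!/x!$, so (2) gives
$$R_n\le\varepsilon_x\,(x+t)!\,\big(1+\hat\Theta^{s}+\hat\Theta^{-t}\mathbf 1_{\hat\Theta>0}\big).$$
It suffices to bound the second moment of the bracket. By convexity, $\mathbb E(\hat\Theta^{2s})\le\mathbb E(X^{2s})$.

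For the negative power, let $q=\Pr(X>0)$. Hoeffding's inequality [17] states that an average of $n$ independent $[0,1]$-valued variables falls $v$ or more below its mean with probability at most $e^{-2nv^2}$. Applied to the indicators $\mathbf 1_{X_i>0}\le X_i$, it gives $\Pr(\hat\Theta<q/2)\le e^{-nq^2/2}$. As $\hat\Theta\ge1/n$ whenever $\hat\Theta>0$,
$$\mathbb E\big(\hat\Theta^{-2t}\mathbf 1_{\hat\Theta>0}\big)\le(2/q)^{2t}+n^{2t}e^{-nq^2/2}=O(1). \qquad ■$$

**Proof of Theorem 2.2.** Expanding the squares shows that
$$\|\hat f_n\|^2=\frac1{n(n-1)}\sum_{i\ne j}\Big\{\langle u_{X_i},u_{X_j}\rangle+\frac{\|u_{X_i}-u_{X_j}\|^2}{2n}\Big\}.$$
Also $\langle u_y,u_z\rangle-u_y(z)-u_z(y)=\langle d_y,d_z\rangle-\mathbf 1_{y=z}$. Substituting in (3), we obtain
$$\mathrm{CV}(h)=\frac1{n(n-1)}\sum_{i\ne j}G(X_i,X_j),\qquad G(y,z)=\langle d_y,d_z\rangle-\mathbf 1_{y=z}+\frac{\|u_y-u_z\|^2}{2n}. \tag{9}$$
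Averaging over one argument gives
$$\mathbb E\,G(y,X)=-g(y)+r(y)/n,\qquad r(y)=\tfrac12\mathbb E\|u_y-u_X\|^2. \tag{10}$$
Since $\|d_y\|\le1+\|u_y\|$, the second moments of $G(X_1,X_2)$, $g(X)$, $r(X)$ and $\|d_X\|^2$ are bounded in terms of $M$.

*Mean.* By (9) and (10),
$$\mathbb E\{\mathrm{CV}(h)\}=\|b\|^2-\|f\|^2+\frac1n\mathbb E\|u_X-\mathbb E u_X\|^2 .$$
The last term is the integrated variance of $\hat f_n$, and it is $O(1/n)$. This proves (4).

*Variance.* Let $\zeta_2=\operatorname{Var}\{G(X_1,X_2)\}$, and let $\zeta_1\le\zeta_2$ be the variance of (10) evaluated at $y=X$. Two terms of (9) have covariance $\zeta_2$, $\zeta_1$ or $0$ according as they share two indices, one or none. Counting them, as in [10], yields
$$\operatorname{Var}\{\mathrm{CV}(h)\}=\frac{4(n-2)\zeta_1+2\zeta_2}{n(n-1)}=\frac{4\zeta_1}n+O\Big(\frac1{n^2}\Big).$$
By (10) and the Cauchy–Schwarz inequality, $\zeta_1=\operatorname{Var}\{g(X)\}+O(1/n)$, which proves (5). In the same way, (6) follows from $\operatorname{Var}\{f(X)\}=\sigma^2$ and $\mathbb E\langle d_X,b\rangle^2\le\delta^2\|b\|^2\le\delta^4$.

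*Limit of $\delta$.* By (2), $|d_y(x)|\le\varepsilon_xp_0(x)/p_0(y)$, with $\varepsilon_x\le1$ and $\varepsilon_x\to0$. Dominated convergence gives $\|d_y\|\to0$ for each $y$. The variables $\|d_X\|^2$ have bounded second moments, so they are uniformly integrable. Hence $\delta^2\to0$. ■

**Proof of Proposition 3.1.** Put $\lambda_k=\log\{(a+1)/|k|\}$ for $1\le|k|\le a$, $\lambda_0=-\sum_{1\le|k|\le a}\lambda_k$, and $\lambda_k=0$ for $|k|>a$. The denominator of the kernel is $1+O(h)$ and its values sum to one. Therefore, uniformly in $x$,
$$K_{a;x,h}(x+k)-\mathbf 1_{k=0}=h\lambda_k+O(h^2),\qquad |k|\le a .$$
For $x,y\in\mathbb N$ with $|x-y|\le a$, we have $p_0(x)/p_0(y)=\Theta_0^{x-y}y!/x!\le C(1+y)^a$. Setting $v_y(x)=\lambda_{y-x}\,p_0(x)/p_0(y)$, we get, for a constant $C'$,
$$\|v_y\|\le C'(1+y)^a,\qquad \|d_y-hv_y\|\le C'h^2(1+y)^a .$$
As $\mathbb E(X^{4a})<\infty$ and $\mathbb E(v_X)=\beta$, it follows that $\mathrm H_3$ holds, $\beta\in\ell^2(\mathbb N)$, $\delta=O(h)$ and $\|b-h\beta\|=O(h^2)$. Theorem 2.2 now gives the result. ■

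**Proof of Proposition 3.2.** (i) The kernel has mean $x$ and variance $h(1+h)/(1-h)^2$, so $\mathrm H_1$–$\mathrm H_2$ hold. The event $\{X_1=n,\ X_2=\dots=X_n=0\}$ has probability $e^{-n}/n!$. On it, $\hat\Theta=1=\Theta_0$, and $\hat f_n(0)\ge(1-h)h^nn!/(2n)$ with either start. Using $n!\ge(n/e)^n$,
$$\mathbb E\{\hat f_n^2(0)\}\ge\frac{(1-h)^2}{4n^2}\,h^{2n}e^{-n}n!\ge\frac{(1-h)^2}{4n^2}\Big(\frac{\sqrt n}{e^2}\Big)^n\longrightarrow\infty .$$

(ii) Here $\omega=1$ on $\mathbb N$, so $\omega^{(2)}=0$. On the other hand, $\beta(0)=-e^{-1}\log2$, because the kernel at $0$ puts mass on $-1$, and $\beta(x)=0$ for $x\ge1$. By Proposition 3.1, formula (7) omits the term $h^2e^{-2}\log^22$. This term is not $o(h^2)+O(1/n)$, since $nh^2\to\infty$.

Finally, the modal probability $\kappa=K_{1;x,h}(x)\in(0,1]$ does not depend on $x$. Each brace in (8) is at most $\kappa^2-2\kappa\le-\kappa$, so the series in (8) diverges. The variance of $\mathrm{CV}(h)$ is nevertheless finite, by Proposition 3.1. ■
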